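# ON THE WORST HÖLDER EXPONENT OF OPTIMAL SOLUTIONS OF POLYNOMIAL SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

We consider parametrized semi-infinite programs in $n$ variables whose constraints are polynomials of degree $D$ in an index ranging over a cube of fixed dimension $d\ge2$. Shapiro's (1994) regularity, second-order and index growth conditions for Lipschitzian stability are retained, but the linearized program is not required to have an optimal solution. Write the worst Hölder exponent of optimal solutions as $1/2+1/(2N-2)$. We construct examples, and prove matching estimates, which show that $\log N\sim(n-1)\log(D^d/n)$ as $D\to\infty$, uniformly for $2\le n\le\lfloor D/d\rfloor^{d-1}+1$. For all larger $n$, $\log N$ is of exact order $D^{d-1}\log D$, and if $d=2$ it is asymptotic to $\frac12D\log D$.

**1. Introduction.** Let $T=[0,1]^d$ and, for $t\ge0$, consider the program

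$$
(P_t)\qquad \min_{x\in\mathbb R^n} f(x,t)\quad\text{subject to } h(x,t,\tau)\le0,\quad\tau\in T .
$$

The functions $f$ and $h$ are twice differentiable in $(x,t)$ and, together with these derivatives, are continuous in all their arguments. Let $x_0$ solve $(P_0)$, and let $\bar x(t)$ be an optimal solution of $(P_t)$ which tends to $x_0$ as $t\to0^+$.

For constraints depending smoothly on $\tau$, Shapiro (1994, §3) proved that $\|\bar x(t)-x_0\|=O(t)$ under four conditions. The first three are the Mangasarian-Fromovitz constraint qualification, a second-order sufficient condition, and quadratic growth of $-h(x_0,0,\cdot)$ away from the set of active indices. The fourth is existence of an optimal solution of the linearized program. It is automatic when the active set is finite, but it cannot be omitted in general. Bonnans and Shapiro (2000, Chapter 4) obtain the rate $O(t^{1/2})$ without it, and give a semidefinite program whose solution moves at the rate $t^{2/3}$.

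We ask how much of Shapiro's theorem survives without the fourth condition when the constraints are polynomials of degree at most $D$ in $\tau$. Take the supremum of the exponents $\theta\le1$ such that $\|\bar x(t)-x_0\|=O(t^\theta)$ for every such program satisfying the first three conditions. Write this supremum in the form

$$
\theta(N)=\frac{N}{2N-2}=\frac12+\frac1{2N-2},\qquad N=N(n,d,D). \tag{1.1}
$$

Thus $N=2$ corresponds to the exponent one. Fix $d\ge2$, put $H=\lfloor D/d\rfloor$ and let $D\to\infty$. We show in Theorem 4.1 that, uniformly in $n$,

$$
\log N=(1+o(1))\,(n-1)\log(D^d/n)\qquad\text{if }2\le n\le H^{d-1}+1, \tag{1.2}
$$

$$
\log N\asymp D^{d-1}\log D\qquad\text{if }n\ge H^{d-1}+1. \tag{1.3}
$$

For fixed $n\ge2$ we obtain $N\asymp D^{d(n-1)}$, and for $d=2$ we sharpen (1.3) to $\log N=\frac12D\log D+O(D)$. For $d\ge3$ we do not determine the constant in (1.3).

The lower bounds come from projecting a fixed point onto a set given by linear inequalities, with only the right-hand side perturbed. For instance, with eleven variables and degree twenty on the square, the exponent can be smaller than $\frac12+10^{-10}$. By contrast, if solvability of the linearized program is retained and the growth condition is dropped, the corresponding $N$ is only of order $D^d$, for every $n\ge2$ (Theorem 4.2).

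Hölderian stability of semi-infinite programs has been studied under other hypotheses. Kruger, López, Yang and Zhu (2019) characterize it for convex programs. Li, Mordukhovich, Nghia and Pham (2018) give explicit exponents for polynomial data without second-order conditions. Those exponents do not describe the range above $1/2$.

The closest work in method concerns facial reduction (Borwein and Wolkowicz 1981) and the error bounds derived from it (Sturm 2000, Lindstrom, Lourenço and Pong 2023). For moment problems facial reduction is the core variety construction. Its length is less than the dimension of the underlying function space, and for general spaces this bound cannot be improved (Blekherman and Fialkow 2020). Together with an effective Łojasiewicz inequality, these ideas lead to $\log N=O(\min\{n,D^d\}\log D)$. Relation (1.3) shows that the deterioration actually stops, in order of magnitude, at $n\asymp D^{d-1}$. Relation (1.2) needs a further saving of about $n!$, which we obtain from the symmetry of a dual problem.

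In §2 we derive Hölderian stability from a chain of error bounds. Upper estimates of $N$ are proved in §3. The examples and the main theorems are given in §4.

**2. Hölderian stability of optimal solutions under error bounds.** Put

$$
q(\tau)=-h(x_0,0,\tau),\quad a(\tau)=\nabla_xh(x_0,0,\tau),\quad b(\tau)=\partial h(x_0,0,\tau)/\partial t,\quad c=\nabla_xf(x_0,0).
$$

The active set $\Delta=\{\tau\in T:q(\tau)=0\}$ is assumed to be nonempty. The letter $C$ denotes positive constants which may depend on the program but not on $t$, $\tau$ or $\epsilon$.

ASSUMPTION A. *The functions $q$, $b$ and the components of $a$ are polynomials of total degree at most $D$, where $D\ge2$, and there is a vector $y$ such that $y\cdot a(\tau)<0$ for all $\tau\in\Delta$.*

The second part is the Mangasarian-Fromovitz condition. By compactness, a small positive multiple $y^\circ$ of $y$ satisfies

$$
-q+y^\circ\cdot a\le-\eta\quad\text{on }T \tag{2.1}
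$$

for some $\eta>0$. The linearized program is

$$
(\mathscr L)\qquad\min_y\ c\cdot y\quad\text{subject to }y\cdot a(\tau)+b(\tau)\le0,\quad\tau\in\Delta .
$$

Let $M_0$ be the set of nonnegative measures $\mu$ on $\Delta$ with $c+\int a\,d\mu=0$. Under Assumption A this set is nonempty and weakly\* compact, and the optimal value of $(\mathscr L)$ equals

$$
v=\max_{\mu\in M_0}\int b\,d\mu \tag{2.2}
$$

(see Shapiro 1994). Let $M_1$ be the set of maximizers in (2.2). Denote by $\varphi(t)$ the optimal value of $(P_t)$, and let $L(x,\mu,t)=f(x,t)+\int h(x,t,\cdot)\,d\mu$. The next two assumptions are Assumption B′ and condition (3.7) of Shapiro (1994).

ASSUMPTION B. *For every $y\ne0$ with $c\cdot y=0$ and $y\cdot a\le0$ on $\Delta$, there is $\mu\in M_1$ such that $y\cdot\nabla^2_{xx}L(x_0,\mu,0)y>0$.*

ASSUMPTION C. *There is $\alpha>0$ such that $q(\tau)\ge\alpha\operatorname{dist}(\tau,\Delta)^2$ for all $\tau\in T$.*

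The number $N(n,d,D)$ in (1.1) refers to the class of programs satisfying Assumptions A, B and C. Our first lemma adapts the argument of Shapiro and Bonnans (1992).

LEMMA 2.1. *Let Assumptions A and B hold and let $1/2<\theta\le1$. Suppose that for small $t>0$ there are vectors $y(t)$ with*

$$
\|y(t)\|\le Ct^\theta,\qquad c\cdot y(t)\le tv+Ct^{2\theta},\qquad -q+y(t)\cdot a+tb\le Ct^{2\theta}\ \text{ on }T. \tag{2.3}
$$

*Then $\|\bar x(t)-x_0\|=O(t^\theta)$.*

PROOF. Put $y'=(1-Kt^{2\theta})y(t)+Kt^{2\theta}y^\circ$, where $K$ is a constant. By (2.1), (2.3) and Taylor's formula,

$$
h(x_0+y',t,\cdot)\le(C-K\eta/2)t^{2\theta}
$$

for small $t$, with $C$ independent of $K$. For large $K$ the point $x_0+y'$ is therefore feasible. Hence, with $v'=v+\partial f(x_0,0)/\partial t$,

$$
\varphi(t)\le\varphi(0)+tv'+Ct^{2\theta}. \tag{2.4}
$$

Let $u=\bar x(t)-x_0$. Suppose that $\|u\|/t^\theta\to\infty$ and $u/\|u\|\to\bar u$ along a sequence $t\to0^+$. Then $t=o(\|u\|)$, so feasibility gives $\bar u\cdot a\le0$ on $\Delta$, and (2.4) gives $c\cdot\bar u\le0$. Since $M_0\ne\emptyset$, it follows that $c\cdot\bar u=0$. For the measure $\mu$ which Assumption B associates with $\bar u$,

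$$
\varphi(t)\ge L(\bar x(t),\mu,t)=\varphi(0)+tv'+\tfrac12\|u\|^2\big(\bar u\cdot\nabla^2_{xx}L(x_0,\mu,0)\bar u+o(1)\big).
$$

This contradicts (2.4). □

We now apply facial reduction to (2.2). Put $Z_{-1}=T$, $p_0=q$ and $Z_0=\Delta$. If $(\mathscr L)$ has an optimal solution, in particular if $c=0$, we stop here. Otherwise, given $Z_{j-1}$, we look for a vector $y_j$ such that $c\cdot y_j=0$ and $p_j=-y_j\cdot a$ is nonnegative, but not identically zero, on $Z_{j-1}$. If there is one, we set

$$
Z_j=\{\tau\in Z_{j-1}:p_j(\tau)=0\}
$$

and continue. Since $p_1,\dots,p_{j-1}$ vanish on $Z_{j-1}$ and $p_j$ does not, the vectors $y_j$ are linearly independent. They are orthogonal to $c\ne0$, so the process ends at an index $r\le n-1$.

For $\mu\in M_0$ and $j\ge1$ we have $\int p_j\,d\mu=c\cdot y_j=0$. By induction, $\mu$ is supported on $Z_r$. If $r\ge1$, then $\mu\ne0$, so all the sets $Z_j$ are nonempty.

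We claim that there is a vector $u_r$ with

$$
c\cdot u_r=v,\qquad u_r\cdot a+b\le0\ \text{ on }Z_r. \tag{2.5}
$$

This is clear if $(\mathscr L)$ is solvable. Otherwise, replace $\Delta$ by $Z_r$ in $(\mathscr L)$. The new program is strictly feasible and has the same dual, so its value is $v$. Suppose that $c\cdot y\le0$ and $y\cdot a\le0$ on $Z_r$. Integration against $\mu\in M_0$ gives $c\cdot y=0$, and then the stopping rule gives $y\cdot a=0$ on $Z_r$. Thus the recession cone of a level set of the new program is a subspace along which the objective and the constraints are constant. Modulo this subspace the level sets are compact, which proves (2.5).

LEMMA 2.2. *Let Assumptions A and B hold. Suppose that $\beta_0\ge2$ and $\beta_1,\dots,\beta_r\ge1$ satisfy*

$$
\operatorname{dist}(\tau,Z_j)^{\beta_j}\le Cp_j(\tau),\qquad\tau\in Z_{j-1},\quad j=0,\dots,r. \tag{2.6}
$$

*Then $\|\bar x(t)-x_0\|=O(t^{\theta(\beta)})$, where $\beta=\beta_0\beta_1\cdots\beta_r$.*

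PROOF. Put $\pi_j=\beta_{j+1}\cdots\beta_r$, with $\pi_r=1$, and let $0<\epsilon\le1$. Starting from (2.5), we construct vectors $u_r,\dots,u_0$ such that

$$
c\cdot u_j=v,\qquad u_j\cdot a+b\le(r-j)\epsilon\ \text{ on }Z_j,\qquad1+\|u_j\|\le C\epsilon^{1-\pi_j}.
$$

Given $u_j$, the function $u_j\cdot a+b$ has Lipschitz constant at most $\epsilon R$ on $T$, where $R=C\epsilon^{-\pi_j}$. Apply the inequality $s\le1+s^{\beta_j}$ to $s=R\operatorname{dist}(\tau,Z_j)$. By (2.6) we obtain

$$
u_j\cdot a+b\le(r-j+1)\epsilon+C_j\epsilon^{1-\pi_{j-1}}p_j\quad\text{on }Z_{j-1} \tag{2.7}
$$

for some constant $C_j>0$. For $j\ge1$ we can therefore take $u_{j-1}=u_j+C_j\epsilon^{1-\pi_{j-1}}y_j$.

Inequality (2.7) also holds for $j=0$, where $\pi_{-1}=\beta$. Choose $\epsilon=(C_0t)^{1/(\beta-1)}$ and $y(t)=tu_0$. Then $c\cdot y(t)=tv$ and

$$
-q+y(t)\cdot a+tb\le(r+1)t\epsilon\le Ct^{2\theta(\beta)}\quad\text{on }T.
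$$

Since $\pi_0\le\beta/2$, we also have $\|y(t)\|\le Ct\epsilon^{1-\beta/2}\le Ct^{\theta(\beta)}$. Lemma 2.1 applies. □

**3. Upper estimates for polynomial constraints.** We use two published results.

The first is an effective Łojasiewicz inequality. If $F$ is a real polynomial of degree at most $m$ in $d$ variables, $m\ge2$ and $F(0)=0$, then near the origin

$$
\operatorname{dist}(\sigma,F^{-1}(0))^{m(3m-3)^{d-1}}\le C|F(\sigma)|. \tag{3.1}
$$

This is the distance form of the gradient inequality of D'Acunto and Kurdyka (2005); see Kurdyka and Spodzieja (2014).

The second is Bézout's inequality (Heintz 1983). If a polynomial of degree at most $m$ does not vanish identically on an irreducible complex variety $V$, then the components of its zero set in $V$ have dimension $\dim V-1$ and total degree at most $m\deg V$. In particular, any system of equations of degree at most $m$ in $\nu$ unknowns has at most $m^\nu$ isolated solutions.

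Part (b) of the next lemma is related to the observation that polyhedral steps of facial reduction are harmless (cf. Lourenço, Muramatsu and Tsuchiya 2018, and Blekherman and Fialkow 2020, Proposition 2.19). Here the harmless steps may occur anywhere in the chain.

LEMMA 3.1. *Under Assumption A the following statements hold.*

(a) *Each inequality in (2.6) holds with $\beta_j=(12D)^d$.*

(b) *For all but at most $2D^{d-1}$ of the indices $j\ge1$, it holds with $\beta_j=1$.*

(c) *If $d=2$, the exponents can be chosen so that $\beta_1\cdots\beta_r\le144D^{D/2+4}$.*

PROOF. By compactness it suffices to verify (2.6) near each point $\tau^*\in Z_j$.

(a) Define $\psi_i(\sigma)$ to be $\sigma_i^2$ if $\tau_i^*=0$, to be $1-\sigma_i^2$ if $\tau_i^*=1$, and to be $\tau_i^*+\sigma_i$ otherwise. The mapping $\psi$ is locally Lipschitz and takes small neighborhoods of the origin onto neighborhoods of $\tau^*$ in $T$. Apply (3.1) to $F=(p_0^2+\dots+p_j^2)\circ\psi$ with $m=4D$. On $Z_{j-1}$ the sum of squares equals $p_j^2$. We obtain (2.6) with the exponent $2D(12D-3)^{d-1}$, and hence with any larger exponent.

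(b) Let $W_{-1}=\mathbb C^d$, and let $W_j$ be the set of common complex zeros of $p_0,\dots,p_j$. Then $Z_j=W_j\cap T$. Call $j$ *essential* if $p_j$ fails to vanish identically on some irreducible component of $W_{j-1}$ of positive dimension. If $j$ is not essential, then $Z_{j-1}\setminus Z_j$ is finite, and we can take $\beta_j=1$.

To count the essential indices, put

$$
\Psi(W)=\sum_V(\deg V)\big(1+D+\dots+D^{\dim V-1}\big),
$$

where $V$ runs over the irreducible components of $W$ of positive dimension. When $p_j$ cuts such a component $V$ properly, Bézout's inequality shows that the resulting components contribute at most $(\deg V)(D+\dots+D^{\dim V-1})$. This sum is empty if $V$ is a curve. Consequently $\Psi(W_j)\le\Psi(W_{j-1})$, with a decrease of at least one when $j$ is essential. It remains to note that $\Psi(\mathbb C^d)\le2D^{d-1}$.

(c) We may assume $r\ge1$. Let $j_0=0$ if $q\not\equiv0$, and $j_0=1$ otherwise. The polynomial $P=p_{j_0}$ is nonzero and nonnegative on the square, and its zero set there is $Z_{j_0}$. Let $\mathcal G$ be the set of its distinct real irreducible factors having infinitely many zeros in $T$.

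Suppose that $g\in\mathcal G$ does not define a side of the square. Then $g^2$ divides $P$. Otherwise $g$ would have only finitely many zeros at which $\nabla g$ or $P/g$ vanishes, and $P$ would change sign at some interior zero of $g$. Since there are four sides,

$$
\sum_{g\in\mathcal G}\deg g\le D/2+2. \tag{3.2}
$$

For $j>j_0$, let $\mathcal G_j$ consist of those $g\in\mathcal G$ which divide $p_{j_0},\dots,p_{j-1}$ but not $p_j$. Let $e_j$ be their total degree. Apart from finitely many points, $Z_{j-1}\setminus Z_j$ is covered by the curves $g=0$ with $g\in\mathcal G_j$.

On each branch of such a curve through $\tau^*$, Bézout's theorem bounds the order of $p_j$ in a local parameter by $D\deg g\le D^{e_j}$. Hence $\|\tau-\tau^*\|^{D^{e_j}}\le C|p_j(\tau)|$ on that branch. We can therefore take $\beta_j=D^{e_j}$, and this choice is also valid when $e_j=0$. Now use (3.2), together with (a) for $\beta_1$ if $j_0=1$. □

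The next estimate does not use the sets $Z_j$. We bound the denominator of a Puiseux exponent by counting algebraic conjugates. Basu and Mohammad-Nezhad (2022) used degree bounds in a similar way for the central path of a semidefinite program. The additional point here is that permutations of the active indices reduce the count by a factorial.

LEMMA 3.2. *Let Assumptions A and B hold and let $n\le D^d$. Then $\|\bar x(t)-x_0\|=O(t^{\theta(\beta)})$, where $\beta=1+(18^{d+1}D^d/n)^n$.*

PROOF. *Step 1: a model program.* Consider

$$
w(t)=\min\{c\cdot y+\tfrac12\|y\|^2-tv:\ -q+y\cdot a+tb\le0\text{ on }T\}.
$$

By (2.1) this program is strictly feasible for small $t$. Let $y(t)$ be its solution. Integrating the constraint against $\mu\in M_1$ gives $c\cdot y(t)\ge tv$. Hence

$$
\tfrac12\|y(t)\|^2\le w(t),\qquad c\cdot y(t)\le tv+w(t).
$$

For every $\epsilon>0$ there is a vector $u$ with $c\cdot u\le v+\epsilon$ and $u\cdot a+b<0$ on $\Delta$. Then $tu$ is feasible for small $t$. It follows that $w(t)=o(t)$.

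The function $w$ is semialgebraic. If it vanishes for all small $t$, Lemma 2.1 applies with $\theta=1$. Otherwise $w(t)\sim w_0t^\gamma$, where $w_0>0$ and $\gamma>1$ is rational. Let $e$ be the denominator of $\gamma$ in lowest terms. Then $\gamma\ge1+1/e$, and Lemma 2.1 applies with $\theta=\theta(1+e)$. It remains to bound $e$.

*Step 2: $w(t)$ is a critical value.* By the optimality conditions and Carathéodory's theorem,

$$
c+y(t)+\sum_{i=1}^k\lambda_ia(\tau_i)=0,
$$

where $\lambda_i>0$, the indices $\tau_i$ are active, and the vectors $a(\tau_i)$ are linearly independent. We use semialgebraic selection and Puiseux expansions (Bochnak, Coste and Roy 1998). For small $t>0$ we may assume that $k\le n$ is constant, that $\lambda_i(t)$ and $\tau_i(t)$ are semialgebraic, and that $\tau_i(t)$ lies in the relative interior of a fixed face $T_i$ of $T$. We have $k\ge1$, since otherwise $w$ would be affine.

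Let $\hat q,\hat a,\hat b$ be the homogenizations of $q,a,b$ of degree $D$. Let $E_i\subset\mathbb C^{d+1}$ be the complex span of $\{1\}\times T_i$. The space $E=E_1\times\dots\times E_k$ has dimension $\nu\le k(d+1)$. For $\xi=(\xi_1,\dots,\xi_k)\in E$ put

$$
S(\xi)=c+\sum_i\hat a(\xi_i),\qquad G_t(\xi)=\sum_i(t\hat b-\hat q)(\xi_i)-\tfrac12S(\xi)\cdot S(\xi)-tv,
$$

where the dot product is bilinear. Let $U\subset E$ be the Zariski open set on which the vectors $\hat a(\xi_i)$ are linearly independent.

Define $\xi(t)\in U$ by $\xi_i(t)=\lambda_i^{1/D}(1,\tau_i)$. Then $S(\xi(t))=-y(t)$, and since the $\tau_i$ are active, $G_t(\xi(t))=w(t)$. The partial differential of $G_t$ with respect to $\xi_i$ at this point equals the differential of $t\hat b-\hat q+y(t)\cdot\hat a$ on $E_i$. This form is nonpositive on the cone over $T_i$ and vanishes at the relative interior point $\xi_i(t)$. Hence $\xi(t)$ is a critical point of $G_t$.

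For a suitable positive integer $m$, the functions $\xi(s^m)$ and $w(s^m)$, defined for small $s>0$, extend to meromorphic functions $\tilde\xi(s)$ and $\tilde w(s)$ near $0\in\mathbb C$. By the identity theorem, for all small complex $s\ne0$ the point $\tilde\xi(s)$ lies in $U$ and is critical for $G_{s^m}$, with value $\tilde w(s)$.

Now $\tilde w(\zeta s)\sim w_0\zeta^{m\gamma}s^{m\gamma}$, and $\zeta^{m\gamma}$ takes $e$ distinct values as $\zeta$ runs over the $m$th roots of unity. Thus, for a fixed small $t>0$, the polynomial $G_t$ has at least $e$ distinct critical values on $U$.

*Step 3: counting critical values.* Let $\Gamma$ be the group generated by multiplications of the individual $\xi_i$ by $D$th roots of unity and by permutations of those $\xi_i$ which correspond to the same face. It preserves $G_t$ and $U$. It acts freely on $U$, because there the vectors $\hat a(\xi_i)$ are distinct and nonzero. The cube has $3^d$ nonempty faces, so the multinomial theorem gives

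$$
|\Gamma|\ge D^kk!\,3^{-dk}.
$$

Consider the $\Gamma$-invariant mapping $\Pi(\xi)=\sum_i\xi_i^{\otimes3D}$. We show that it is an immersion on $U$. Suppose that $\xi\in U$ and $d\Pi(\xi)\chi=0$. Then $\sum_idR(\xi_i)\chi_i=0$ for every form $R$ of degree $3D$.

Fix $i$. Some linear combination $\ell$ of the components of $\hat a$ equals one at $\xi_i$ and zero at the other $\xi_j$. Taking $R=\ell^2g$, with $g$ a form of degree $D$, we get

$$
2g(\xi_i)\,d\ell(\xi_i)\chi_i+dg(\xi_i)\chi_i=0.
$$

The choice $g=\ell$ gives $d\ell(\xi_i)\chi_i=0$, and so $dg(\xi_i)\chi_i=0$ for all $g$. Since $\xi_i\ne0$, taking powers of linear forms yields $\chi_i=0$. Thus $\Pi$ is an immersion on $U$, and its fibers in $U$ are finite.

Let $X\subset E$ be the critical set of $G_t$. The function $G_t$ is constant on each irreducible component of $X$. Fix $l\in\{0,\dots,\nu\}$ and a generic affine subspace $\Lambda$ of codimension $l$ in the target space of $\Pi$.

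Let $Y$ be an $l$-dimensional component of $X$ which meets $U$, and let $Y'$ consist of the points of $Y\cap U$ lying on no other component. The constructible set $\Pi(Y')$ has dimension $l$, so it meets $\Lambda$ in a nonempty finite set. Hence $Y'$ contains an isolated point of the $\Gamma$-invariant set $X\cap\Pi^{-1}(\Lambda)$. The orbit of this point consists of $|\Gamma|$ isolated points with the same critical value.

The set $X\cap\Pi^{-1}(\Lambda)$ is defined by equations of degree at most $3D$. So the components of dimension $l$ account for at most $(3D)^\nu/|\Gamma|$ critical values on $U$. Summing over $l$ and using $\nu+1\le2^\nu$, we obtain

$$
e\le\frac{(6D)^{k(d+1)}3^{dk}}{D^kk!}=\frac{(6\cdot18^dD^d)^k}{k!}\le\frac{(6\cdot18^dD^d)^n}{n!}\le\Big(\frac{18^{d+1}D^d}{n}\Big)^n.
$$

The last two inequalities use $k\le n\le D^d$ and $n!\ge(n/3)^n$. □

**4. Examples and the worst exponent.** The first example uses a cascade of inequalities of the kind introduced by Khachiyan for semidefinite programs (see Pataki and Touzov 2024, and compare Sturm 2000). Each stage of the cascade occupies one arc of active indices. The task is to place many arcs in a cube of fixed dimension so that polynomials of degree $D$ separate them and vanish to high order at their endpoints. For the high order we use iterated powers, as in the standard examples for the Łojasiewicz inequality (Kollár 1999).

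LEMMA 4.1. *Let $d\ge2$, $D\ge2d$, $H=\lfloor D/d\rfloor$ and $1\le k\le H^{d-1}$. There are an integer $m\ge\max\{H,H^d/(4k)\}$ and a program in $k+1$ variables, satisfying Assumptions A, B and C, whose unique optimal solution satisfies*

$$
\|\bar x(t)-x_0\|\asymp t^{\theta(2m^k)}\qquad\text{as }t\to0^+.
$$

*Its objective is a fixed quadratic with identity Hessian, its constraints are affine in $x$, and $t$ enters only their right-hand side, linearly.*

PROOF. *Step 1: the arcs.* Choose $l\in\{0,\dots,d-2\}$ with $H^l\le k\le H^{l+1}$, and put

$$
\kappa=\lceil k/H^l\rceil,\qquad J=\lfloor H/\kappa\rfloor,\qquad p=d-l,\qquad m=H^{p-1}J.
$$

Then $1\le\kappa\le H$, $p\ge2$ and $m\ge H$. Since $J\ge H/(2\kappa)$ and $\kappa\le2k/H^l$, we also have $m\ge H^d/(4k)$.

Define a triangular polynomial automorphism $\tau\mapsto\sigma$ of $\mathbb R^d$ by

$$
\sigma_i=\tau_i-\tau_{i-1}^H\ \ (1<i<p),\qquad\sigma_p=\tau_p-\tfrac12\tau_{p-1}^J,\qquad\sigma_i=\tau_i\ \ (i=1\text{ or }i>p).
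$$

Let $\Omega_i=\{0\}$ for $1<i<p$. Choose a set $\Omega_p\subset[0,\frac12]$ of $\kappa$ points, and sets $\Omega_i\subset[0,1]$ of $H$ points for $i>p$. In every case $|\Omega_i|\deg\sigma_i\le H$. Put $\Omega=\Omega_2\times\dots\times\Omega_d$ and

$$
q(\tau)=\sum_{i=2}^d\ \prod_{\omega\in\Omega_i}(\sigma_i-\omega)^2.
$$

Then $\deg q\le2H\le D$. The zero set $\Delta$ of $q$ in $T$ consists of $\kappa H^l\ge k$ disjoint arcs, one for each $\omega\in\Omega$. They are parametrized by $s\in[0,1]$ as follows:

$$
\tau_i=s^{H^{i-1}}\ \ (i<p),\qquad\tau_p=\omega_p+\tfrac12s^{H^{p-2}J},\qquad\tau_i=\omega_i\ \ (i>p).
$$

On $T$ the squared distance from $(\sigma_2,\dots,\sigma_d)$ to $\Omega$ is at most $Cq$. Keep $\sigma_1$ fixed and replace $(\sigma_2,\dots,\sigma_d)$ by the nearest point of $\Omega$. This produces a point of $\Delta$. Since the inverse automorphism is Lipschitz on bounded sets, $q$ satisfies Assumption C.

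Select distinct points $\omega^1,\dots,\omega^k\in\Omega$. Let $\ell_j$ be the tensor product Lagrange polynomial in $\sigma_2,\dots,\sigma_d$ which equals one at $\omega^j$ and zero on the rest of $\Omega$. Its degree in $\tau$ is at most $(d-1)H$. Hence the polynomials

$$
g_j=\ell_j\,\tau_1,\qquad g_j^*=\ell_j\,(2\tau_p-2\omega_p^j)^H
$$

have degree at most $D$. On the $j$th arc $g_j=s$ and $g_j^*=s^m$. On all other arcs both vanish.

*Step 2: the program.* Let $x=(u_1,\dots,u_k,z)$, write $u_0=t$, and consider

$$
\min_x\ z+\tfrac12\|x\|^2\quad\text{subject to }-q-z+\sum_{j=1}^k(u_{j-1}g_j-u_jg_j^*)\le0\ \text{ on }T. \tag{4.1}
$$

On the $j$th arc the constraint reads

$$
u_{j-1}s-u_js^m\le z,\qquad0\le s\le1. \tag{4.2}
$$

In particular $z\ge0$, so $x_0=0$ is the solution for $t=0$. Assumption A holds with the direction of increasing $z$. Assumption B holds because the Hessian of the Lagrangian is the identity.

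Put $\theta=\theta(2m^k)=m^k/(2m^k-1)$, $\delta=t^{2\theta}$ and $\rho=t/\delta$. Then $\rho\to\infty$ as $t\to0^+$. The numbers $\hat u_j=\delta\rho^{m^j}$ increase from $\hat u_0=t$ to $\hat u_k=t^\theta=\sqrt\delta$. With $\chi=\rho^{m^{j-1}}s$ we have

$$
\hat u_{j-1}s-\hat u_js^m=\delta(\chi-\chi^m)\le\delta.
$$

Thus for $u=\hat u$ the sum in (4.1) is at most $\delta$ on $\Delta$, and its Lipschitz constant on $T$ is at most $C\sqrt\delta$. After subtracting $q$, it is bounded on $T$ by

$$
\delta+C\sqrt\delta\operatorname{dist}(\tau,\Delta)-\alpha\operatorname{dist}(\tau,\Delta)^2\le C\delta.
$$

So $(\hat u,C\delta)$ is feasible, and $\varphi(t)\le K\delta$ for some constant $K$. The optimal solution $(u,z)$ therefore satisfies $0\le z\le K\delta$ and has norm at most $\sqrt{2K}\,t^\theta$.

Finally, we show by induction that $u_j\ge c_j\hat u_j$ for small $t$, with constants $c_j>0$. This holds for $j=0$. If it holds for $j-1$, then $s=2K\delta/u_{j-1}$ lies in $(0,1]$ for small $t$, and (4.2) gives

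$$
u_j\ge K\delta s^{-m}\ge K\Big(\frac{c_{j-1}}{2K}\Big)^m\hat u_j.
$$

In particular $u_k\ge c_kt^\theta$. □

We can now state the main result.

THEOREM 4.1. *Let $d\ge2$, $D\ge2d$ and $H=\lfloor D/d\rfloor$. Let $N=N(n,d,D)$ be defined by (1.1) for the class of programs satisfying Assumptions A, B and C.*

(i) *If $2\le n\le H^{d-1}+1$, then*

$$
2\Big(\frac{H^d}{4n}\Big)^{n-1}\le N\le\min\Big\{2(12D)^{d(n-1)},\ 1+\Big(\frac{18^{d+1}D^d}{n}\Big)^n\Big\}.
$$

(ii) *If $n\ge H^{d-1}+1$, then*

$$
2H^{H^{d-1}}\le N\le2(12D)^{2dD^{d-1}}.
$$

(iii) *If $d=2$ and $n\ge H+1$, then $2H^H\le N\le288D^{D/2+4}$.*

PROOF. For the lower bounds use Lemma 4.1 with $k=\min\{n-1,H^{d-1}\}$. Any additional variables enter only the term $\frac12\|x\|^2$ of (4.1).

For the upper bounds, Assumption C allows $\beta_0=2$ in Lemma 2.2. The first bound in (i) then follows from $r\le n-1$ and Lemma 3.1(a), and the second is Lemma 3.2. The bound in (ii) follows from Lemma 3.1(a) and (b), and the bound in (iii) from Lemma 3.1(c). □

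Relation (1.3), and the statements in §1 for fixed $n$ and for $d=2$, are immediate. To obtain (1.2), use the first upper bound in (i) when $n\le\log D$ and the second when $n>\log D$. This gives

$$
\log N=(n-1)\log(D^d/n)+O(n\log\log D),
$$

with a constant depending only on $d$. The main term is at least $(n-1)\log D$.

For comparison, let us retain solvability of $(\mathscr L)$ and drop Assumption C instead.

THEOREM 4.2. *Let $n\ge2$, $d\ge2$ and $D\ge4$. Define $N'$ as in (1.1) for the class of programs which satisfy Assumptions A and B and for which $(\mathscr L)$ has an optimal solution. Then*

$$
2\lfloor D/2\rfloor^d\le N'\le(12D)^d.
$$

PROOF. Here $r=0$, so the upper bound follows from Lemmas 2.2 and 3.1(a). For the lower bound, put $J=\lfloor D/2\rfloor$, $m=J^d$ and

$$
q=\sum_{i<d}(\tau_{i+1}-\tau_i^J)^2+\tau_d^{2J}.
$$

Consider the program

$$
\min\ z+\tfrac12(z^2+u^2)\quad\text{subject to }-q-z+t\tau_1-u\tau_d^J\le0\ \text{ on }T.
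$$

We have $x_0=0$ and $\Delta=\{0\}$. Assumptions A and B hold, and the origin solves $(\mathscr L)$. Successive substitution shows that

$$
|\tau_d-\tau_1^{m/J}|\le C\sqrt q,\qquad\tau_1^{2m}\le Cq\qquad\text{on }T. \tag{4.3}
$$

Put $s=t^{1/(2m-1)}$. By (4.3), the point $u=0$, $z=Cs^{2m}$ is feasible. Since all feasible points have $z\ge0$, the optimal solution satisfies $\|(u,z)\|\le Cs^m$. Evaluating the constraint at $\tau_i=(\epsilon s)^{J^{i-1}}$ gives

$$
z\ge(\epsilon-C\epsilon^m-\epsilon^{2m})s^{2m}.
$$

Choosing a small fixed $\epsilon$, we get $z\ge s^{2m}/C$.

The optimality conditions give $u=\int\tau_d^J\,d\mu\ge0$ for a nonnegative measure $\mu$ of mass $1+z$ on the active indices. At an active index, $t\tau_1\ge q+z$. Together with (4.3) and the lower bound on $z$, this implies $\tau_1\asymp s$ and $q\le Cs^{2m}$. Since $J\ge2$, (4.3) now yields $\tau_d\asymp s^{m/J}$. Hence $u\asymp s^m=t^{\theta(2m)}$. Additional variables are treated as before. □

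The same exponents govern the optimal value function. Whenever Lemma 2.1 applies, (2.4) and the inequality $\varphi(t)\ge L(\bar x(t),\mu,t)$, $\mu\in M_1$, give

$$
\varphi(t)=\varphi(0)+t\max_{\mu\in M_0}\frac{\partial L}{\partial t}(x_0,\mu,0)+O(t^{2\theta}).
$$

For program (4.1) we have $\frac12u_k^2\le\varphi(t)\le Kt^{2\theta}$, so the remainder there is of exact order $t^{2\theta}$. Thus, if the worst order of the remainder under Assumptions A, B and C is written as $t^{1+1/(N-1)}$, this $N$ also satisfies all the bounds of Theorem 4.1.
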